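# The price of moving first in adversarial Bayesian experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial approach to Bayesian experimental design, posteriors are judged by the Hyvärinen score in a parameterisation picked by a critic. The critic moves before seeing the data, which is what removes the need for posterior calculations. We ask what this order of moves costs. If the critic may use any smooth reparameterisation and moves last, the game is equivalent to Shannon information gain. We prove that, for $n$ replicates of a regular model, moving first changes the value by an amount comparable to $n^{-2/5}\,\mathbb E[\kappa^{2/5}]$ nats, where $\kappa$ is the size of the Riemann curvature of the Fisher information. The constants in the upper and lower bounds depend only on the number of parameters. This also gives the exact order of the slack in Efroimovich's inequality after optimising over parameterisations. In nonlinear regression, showing the critic a pilot sample improves the rate only once its size passes $n^{1/5}$.

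## 1 Introduction

Shannon information gain (SIG) is the standard criterion for Bayesian design, but evaluating it takes posterior calculations for many simulated datasets. Prangle, Harbisher and Gillespie (2023), henceforth PHG, avoid these through a game. An experimenter's posterior is rewarded by the Hyvärinen score, and a critic picks the linear parameterisation in which the reward is smallest. The value then involves only prior expectations of Fisher information.

This works because the critic commits before the data arrive, so the average over datasets has a closed form. PHG mention two possible variations: the critic could use nonlinear maps, or could see the data. We play these against each other and ask: *how much does an unrestricted critic lose by moving first?*

A critic who moves last can make every posterior spherical and Gaussian, and the game reduces to SIG. A critic who moves first needs one parameterisation to serve for all posteriors. Ideally it would make the Fisher information a constant multiple of the identity, but curvature forbids this. One might therefore expect a loss that persists as data accumulate, or else the usual $O(1/n)$ correction. Neither is correct.

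The following heuristic gives the true rate. The critic can cut the parameter space into fragments of diameter $\ell$, flatten each, and pull them apart. Flattening costs $\kappa^2\ell^4$. A posterior has width $n^{-1/2}$, so it straddles a cut with probability $n^{-1/2}/\ell$. These costs balance at $n^{-2/5}\kappa^{2/5}$, with fragments of size about $n^{-1/10}$. We prove that a smooth reparameterisation achieves this order and that none does better.

Sections 1.1 and 1.2 list contributions and related work. Section 2 gives background, Section 3 the results, Section 4 an illustration and Section 5 a discussion. All proofs are in the appendices.

### 1.1 Contributions

Our main contribution is a two-sided bound on the price of moving first, in any dimension (Result 2). Its lower half rests on an isoperimetric inequality for nearly flat pieces of a curved space (Lemma 4). We also show that every near-optimal critic must make the prior very rough (Result 3), and find how large a pilot sample must be to help (Result 4). Finally, we show that the order of moves can reverse the choice between two experiments (Section 4).

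### 1.2 Related work

Efroimovich (1979) bounds SIG by Fisher information in a fixed parameterisation. Aras et al. (2019) generalise this bound, and Górecki et al. (2024) give alternatives for a scalar parameter. The large-sample expansion of SIG is classical (Clarke and Barron, 1994). Result 1 assembles such known ingredients and serves only as our benchmark.

Curvature prevents a change of parameters from making the Fisher information constant (Holland, 1973). Makinen et al. (2026) seek approximate solutions numerically, and Da Costa et al. (2025) consider one reparameterisation for Gaussian approximation of a family of distributions. We know of no published rate for the optimised Efroimovich bound in a curved model.

The closest mathematics is in non-Euclidean elasticity. Without cuts, curvature forces positive distortion (Lewicka and Pakzad, 2011), of order $\kappa^2\ell^4$ on a small ball (Maor and Shachar, 2018). Distortion has been balanced against boundary length for particular shapes of crystals on spheres (Schneider and Gompper, 2005), and numerically in surface cutting (Sharp and Crane, 2018). Our heuristic is that same balance. Lemma 4 supplies a lower bound over all shapes.

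Our proofs borrow several ideas: prescribing a gradient off a small set (Alberti, 1991), diffuse interfaces (Modica and Mortola, 1977; Ambrosio and Tortorelli, 1990), Lipschitz truncation (Acerbi and Fusco, 1984), and slicing along segments that miss a crack (Chambolle et al., 2016). Friedrich and Schmidt (2015) prove a rigidity theorem for cracked planar bodies. We use only the crack-free theorem of Friesecke et al. (2002).

## 2 Background

### 2.1 Bayesian framework

The parameter $\theta\in\mathbb R^p$ has prior density $\pi$. A design $\tau$ produces replicates $y_1,\dots,y_n$, independent given $\theta$, with likelihood $f(y|\theta;\tau)$. The posterior after $m$ replicates is $\pi_m$. Unless stated otherwise, $\mathbb E$ is expectation under the joint law of $\theta$ and the data. We usually suppress $\tau$.

### 2.2 Fisher information and curvature

Let $g(\theta)$ be the Fisher information matrix of one replicate, regarded as a Riemannian metric. Let $\kappa(\theta)$ be the norm, with respect to $g$, of its Riemann curvature tensor. For $p=2$ this is proportional to the absolute Gaussian curvature. Two summaries of a design will matter:
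$$
\mathcal D=\mathbb E\log\det g(\theta),\qquad \mathcal C=\mathbb E\big[\kappa(\theta)^{2/5}\big].
$$
The first is the usual Bayesian $D$-optimality criterion (Chaloner and Verdinelli, 1995).

### 2.3 Utility functions

For a density $q$, write
$$
h(q)=-\int q\log q,\qquad J(q)=\int |\nabla\log q|^2q .
$$
As in PHG, $J(q)$ is the expected Hyvärinen reward for correctly reporting $q$. The expected Shannon information gain is $\mathrm{SIG}_n=h(\pi)-\mathbb E h(\pi_n)$.

Let $h_0$ be the entropy of $N(0,I_p)$. Stam's inequality (see Dembo et al., 1991) states that
$$
J(q)\ge p\exp\{2(h_0-h(q))/p\},\tag{1}
$$
with equality for spherical Gaussians.

## 3 Theory

### 3.1 Game theoretic framework

Fix $0\le m\le n$. The experimenter chooses $\tau$, and nature draws $\theta$ and the data. The critic sees $\tau$ and $y_1,\dots,y_m$, and chooses a smooth diffeomorphism $\Phi$ of $\mathbb R^p$. The experimenter sees $\Phi$ and all the data, and reports the posterior $\Phi_\#\pi_n$ of $\Phi(\theta)$. The critic pays the Hyvärinen reward.

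Without a restriction the critic would simply inflate the scale. We require
$$
\mathbb E\log|\det D\Phi(\theta)|=0,\tag{2}
$$
with integrable logarithm. This says exactly that the expected logarithmic score is unaffected, which is the role of PHG's unit determinant condition. Define
$$
V_{n,m}=\inf_\Phi\mathbb E\,J(\Phi_\#\pi_n),\qquad \Delta_{n,m}=\frac p2\log\frac{V_{n,m}}{V_{n,n}}\ge0 .
$$
The experimenter maximises $V_{n,m}$ over designs. We call $\Delta_{n,0}$ the *price of moving first*. It does not depend on the parameterisation in which the model was specified.

Let $M=(D\Phi)^{-T}g\,(D\Phi)^{-1}$ be the Fisher information for $\Phi(\theta)$. Given $\theta$ and the first $m$ replicates, the remaining scores are independent with mean zero. Hence
$$
\mathbb E\,J(\Phi_\#\pi_n)=\mathbb E\,J(\Phi_\#\pi_m)+(n-m)\,\mathbb E\operatorname{tr}M .\tag{3}
$$
For $m=0$ no posterior appears on the right.

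PHG treat the first term of (3) as constant, although it depends on $\Phi$ even for linear maps. Keeping it changes the value of their game to
$$
p\det\big(\mathbb E[\nabla\log\pi\,\nabla\log\pi^T]+n\,\mathbb Eg\big)^{1/p},
$$
a minor change for large $n$. For nonlinear maps this term is essential, since it is what charges the critic for cutting.

### 3.2 Assumptions

- **A1.** The prior and likelihood are positive and smooth in $\theta$, and the score has mean zero. Both $\mathbb E|\log\pi|$ and $J(\pi)$ are finite.
- **A2.** The eigenvalues of $g$ are bounded away from $0$ and $\infty$, and $g$ has bounded derivatives of every order.
- **A3.** Let $Z_n=n^{-1/2}\sum_i\nabla\log f(y_i|\theta)$. Then $\|Z_n\|_{L^4}=O(1)$, and there are estimators $\hat\theta_n$ with $\|\sqrt n(\hat\theta_n-\theta)-g^{-1}Z_n\|_{L^4}=O(n^{-1/2})$.

By a *regular regression* we mean a model $y\sim N(\mu(\theta),I)$ in which $\mu$ has bounded derivatives of every positive order and $|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|$. Such models satisfy A2 and A3 (Appendix D.4).

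### 3.3 Results

It is convenient to measure values against the Laplace approximation, by setting
$$
\Gamma_{n,m}=\frac p2\log\frac{V_{n,m}}{np}-\frac{\mathcal D}2,\qquad\text{so that}\qquad \Delta_{n,m}=\Gamma_{n,m}-\Gamma_{n,n}.
$$
We begin with the benchmark.

**Result 1.** *Under A1 and A2,*
$$
\tfrac p2\log (V_{n,n}/p)=\mathrm{SIG}_n+h_0-h(\pi).
$$
*Under A3 as well, $\Gamma_{n,n}=O(n^{-1/2})$, and this remains true if the critic is restricted to linear maps.*

So the game in which the critic moves last selects the SIG-optimal designs, and $\Delta_{n,m}$ is measured in nats. The main result follows.

**Result 2.** *Let $p\ge2$. There are constants $0<c_p<C_p<\infty$, depending only on $p$, such that under A1–A3*
$$
c_p\,\mathcal C\le\liminf_{n\to\infty}n^{2/5}\Delta_{n,0}\le\limsup_{n\to\infty}n^{2/5}\Delta_{n,0}\le C_p\,\mathcal C .
$$
*The same bounds hold for $\Gamma_{n,0}$ under A1 and A2 alone. If $\kappa\equiv0$, then $\Gamma_{n,0}=O(1/n)$.*

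The next result shows that roughness is unavoidable.

**Result 3.** *Assume A1, A2 and $\mathcal C>0$. Let $\Phi_n$ be strategies for $m=0$ whose expected payments are $V_{n,0}(1+O(n^{-2/5}))$. Then $J((\Phi_n)_\#\pi)\asymp n^{3/5}$.*

Lastly we let the critic see a pilot sample.

**Result 4.** *Consider a regular regression with $\mathcal C>0$ and a bounded prior density satisfying A1. If $m=m(n)\ge1$ and $m=o(n^{1/4})$, then*
$$
\Delta_{n,m}\asymp\min(n^{-2/5},\,m^{-2}).
$$

### 3.4 Properties

**Data against flexibility.** The table shows the excess of $\frac p2\log(\text{value})$ over the Shannon benchmark, for a curved model.

| | Critic moves first | Critic moves last |
|---|---|---|
| Linear maps | $\to\frac12(\log\det\mathbb Eg-\mathcal D)>0$ | $O(n^{-1/2})$ |
| All diffeomorphisms | $\asymp n^{-2/5}\,\mathcal C$ | $0$ |

For large $n$, a linear critic who sees the data beats every nonlinear critic who does not. By Result 4, a pilot of slightly more than $n^{1/5}$ replicates already suffices to beat them. At that size the pilot posterior fits inside one fragment.

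**Link to Efroimovich's inequality.** Applied to $\Phi(\theta)$, the trace form of this inequality is
$$
\mathrm{SIG}_n\le h(\Phi_\#\pi)-h_0+\frac p2\log\frac{J(\Phi_\#\pi)+n\,\mathbb E\operatorname{tr}M}{p}.
$$
The right side is unchanged by rescaling $\Phi$, and its infimum is $\mathrm{SIG}_n+\Delta_{n,0}$. So Result 2 gives the exact order of the slack in the best bound of this form. Passing to the determinant form gains nothing, as that amounts to a further linear reparameterisation.

## 4 Regression illustration

Take $p=2$, a standard normal prior, and two regular regressions:
$$
\mu(\theta;\tau_1)=(\theta_1,\ \theta_2,\ \cos\theta_1+\cos\theta_2),\qquad \mu(\theta;\tau_2)=b\,\theta .
$$
For $\tau_1$ we have $\det g=1+\sin^2\theta_1+\sin^2\theta_2$, and the Gaussian curvature is $\cos\theta_1\cos\theta_2/(\det g)^2$. The design $\tau_2$ is flat. Choose $b$ so that both have the same $\mathcal D$.

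Suppose the experimenter may run $n$ replicates of $\tau_1$ or $n+t$ replicates of $\tau_2$, where $n^{1/2}\ll t\ll n^{3/5}$. The extra replicates are worth about $t/n$ nats. By Result 1, a critic who moves last leads the experimenter to choose $\tau_2$ for large $n$, as SIG does. By Result 2, a critic who moves first leads them to choose $\tau_1$. Against this critic, curvature is worth of order $n^{3/5}$ replicates.

## 5 Discussion

The order of moves that makes adversarial design cheap has a price which vanishes, but slowly. It is governed by the intrinsic curvature of the Fisher information. Since the critic pays it, it acts as a bonus for curved designs.

### 5.1 Limitations and future research

**Constants.** We have not shown that $n^{2/5}\Delta_{n,0}$ converges. Identifying a limit would seem to require the optimal pattern of cuts.

**Regularity.** A2 is global, and excludes models whose information degenerates somewhere, such as PHG's pharmacokinetic example. Our lower bound is local (Lemma 5), but the upper bound would need adapting.

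**Larger pilots.** Result 4 stops at $m=o(n^{1/4})$ because of the error term in Result 1.

## Appendix A. Reduction to an energy

Throughout the appendices $p\ge2$, and $c_p,C_p$ denote positive constants depending only on $p$, which may change between lines. Composing with a reflection changes nothing, so we take all diffeomorphisms to preserve orientation.

Put $W(M)=\operatorname{tr}M-\log\det M-p\ge0$, and define
$$
\mathcal E_\epsilon(\Phi;\pi)=\epsilon^2J(\Phi_\#\pi)+\int W(M)\,\pi\,d\theta .
$$
We have $\operatorname{tr}M+|\log\det M|\le C_p(1+W)$. So any strategy of finite expected energy has the form $\lambda\Phi$, with a constant $\lambda>0$ and $\Phi$ satisfying (2).

Let $m<n$ and $\epsilon=(n-m)^{-1/2}$, and let $v$ be the payment (3) under $\Phi$. Then
$$
\mathbb E\,\mathcal E_\epsilon(\lambda\Phi;\pi_m)=\lambda^{-2}\epsilon^2v-\mathcal D+2p\log\lambda-p .
$$
This is smallest at $\lambda^2=\epsilon^2v/p$. Therefore
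$$
2\Gamma_{n,m}=\inf_\Phi\mathbb E\,\mathcal E_\epsilon(\Phi;\pi_m)+p\log(1-m/n),\tag{4}
$$
where $\Phi$ may depend on the first $m$ replicates and is no longer subject to (2).

## Appendix B. Upper bound

### B.1 Opening cuts

On each coordinate axis choose a doubly infinite sequence of *cuts*, with gaps in $[2\epsilon,\ell]$. These divide $\mathbb R^p$ into boxes. The *layer* is the set of points with some coordinate within $\epsilon$ of a cut.

Fix a smooth $b:\mathbb R\to[0,1]$ which equals $t^2$ near $0$, is positive elsewhere, and equals $1$ for $|t|\ge1$. The function $\psi(t)=(1-\log b(t))\mathbf 1_{|t|<1}$ is integrable. Let
$$
\omega(\theta)=\sum_{j=1}^p\ \sum_{\text{cuts }c\text{ on axis }j}\psi\big((\theta_j-c)/\epsilon\big).
$$
Thus $\omega\ge1$ on the layer and $\omega=0$ off it.

**Lemma 1.** *Let $H(z,\xi)\in\mathbb R^p$ be a polynomial in $\xi$ whose coefficients are functions of $z$, bounded together with their derivatives of every order. Suppose that $H(z,0)=0$ and that $B(z)=\partial_\xi H(z,0)$ is symmetric with eigenvalues in $[1/\beta,\beta]$.*

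*For $\ell\le\ell_0(H,\beta)$ and any $\Lambda\ge2\beta$, there is a diffeomorphism $\Phi$ which equals $\Lambda z+H(z,\theta-z)$ off the layer in the box with centre $z$, and which satisfies*
$$
|(D\Phi)^{-1}|\le C,\qquad |\log\det D\Phi|\le C(1+\omega),
$$
$$
|(D\Phi)^{-T}\nabla\log\det D\Phi|\le C'+C\epsilon^{-1}\mathbf 1_{\omega>0}.
$$
*Here $C$ depends only on $p,\beta,\Lambda$, and $C'$ also on $H$.*

*Proof.* For $\eta\in(0,1]$ let $b_\eta=\eta+(1-\eta)b$. The integral $\int(1/b_\eta-1)$ is continuous in $\eta$, vanishes at $\eta=1$, and diverges as $\eta\to0$.

So on axis $j$ we can define a smooth nondecreasing staircase $s_j$ as follows. At distance at least $\epsilon$ from the cuts, $s_j(t)$ is the midpoint of the gap containing $t$. Near a cut $c$, we set $1+s_j'(t)=1/b_\eta((t-c)/\epsilon)$, with $\eta$ chosen to give the required rise. Then $|s_j(t)-t|\le\ell$, and
$$
\sum_j\log(1+s_j')\le\omega,\qquad \frac{|s_j''|}{(1+s_j')^2}\le \frac{C_p}{\epsilon}\mathbf 1_{\omega>0}.\tag{5}
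$$

Let $S(\theta)=(s_1(\theta_1),\dots,s_p(\theta_p))$ and $T=DS$, a nonnegative diagonal matrix. Define
$$
\Phi(\theta)=\Lambda S+H(S,\theta-S).
$$
Then $D\Phi=Y(P+T)$, where
$$
Y=\Lambda I+\partial_zH-\partial_\xi H=\Lambda I-B+O(\ell),\qquad P=Y^{-1}\partial_\xi H .
$$
We have $\Lambda P=(I-B/\Lambda)^{-1}B+O(\ell)$, uniformly in $\Lambda$. So for small $\ell$ the matrices $Y,Y^{-1},P$ are bounded by $C$, and $\xi^TP\xi\ge|\xi|^2/(2\beta\Lambda)$.

It follows that $|(P+T)^{-1}|\le 2\beta\Lambda$ in operator norm. This gives the first bound, and $\Phi$ is a diffeomorphism by Hadamard's global inverse theorem.

Writing $I+T=(P+T)+(I-P)$ shows that $(P+T)^{-1}(I+T)$ and $(I+T)(P+T)^{-1}$ are bounded by $C$. So is $(I+T)^{-1}(P+T)$. Hence $\det D\Phi$ is comparable to $\prod_j(1+s_j')$, and (5) gives the second bound. Also
$$
|(D\Phi)^{-T}\xi|\le C|(I+T)^{-1}\xi|,\qquad |[(P+T)^{-1}]_{jj}|\le C/(1+s_j').
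$$

Finally, $Y$ and $P$ are smooth functions of $(S,\theta-S)$. Therefore
$$
\partial_j\log\det D\Phi=\operatorname{tr}(Y^{-1}\partial_jY)+\operatorname{tr}\big((P+T)^{-1}\partial_jP\big)+[(P+T)^{-1}]_{jj}\,s_j''
$$
is at most $C'(1+s_j')+C|s_j''|/(1+s_j')$ in size. Dividing by $1+s_j'$ and using (5) gives the third bound. ∎

### B.2 Adapting the fragments to the curvature

For a metric $g$ satisfying A2, let $H_g(z,\xi)$ be the cubic Taylor polynomial in $\xi$ of the normal coordinates $g(z)^{1/2}\exp_z^{-1}(z+\xi)$. It satisfies the hypotheses of Lemma 1 with $B=g^{1/2}$. By the expansion of a metric in normal coordinates, the map $\theta\mapsto H_g(z,\theta-z)$ has
$$
|M-I|\le C_p\,\kappa(z)\,|g(z)^{1/2}\xi|^2+O(|\xi|^3),\qquad \xi=\theta-z,\tag{6}
$$
uniformly in $z$. Note that $W(M)\le C_p|M-I|^2$ near $I$.

**Lemma 2.** *Under A1 and A2, $\ \limsup_{\epsilon\to0}\epsilon^{-4/5}\inf_\Phi\mathcal E_\epsilon(\Phi;\pi)\le C_p\,\mathcal C$.*

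*Proof.* We use Lemma 1 twice. Coarse cuts first make the metric nearly Euclidean, at negligible cost. Fine cuts then have a spacing adapted to the local curvature.

**Part 1: Coarse cuts.** Fix a small $a>0$. Let $Q_z$ be the cube of side $a$ centred at $z\in a\mathbb Z^p$, and let $\kappa_z=\sup_{Q_z}\kappa$. Fix a finite set $F$ of centres, to be specified in Part 3. Choose a rotation $O$ such that the points $Oz$, $z\in F$, have distinct coordinates on every axis.

Apply Lemma 1 to these cubes with $H=g(z)^{1/2}\xi$, and follow it by $O$. This gives a diffeomorphism $\Phi_1$, with layer function $\omega_1$. Off the layer in $Q_z$ it equals
$$
L_z(\theta)=O\big(\Lambda z+g(z)^{1/2}(\theta-z)\big).
$$
Take $\Lambda$ so large that the images under $L_z$ of the doubled cubes are all disjoint. Require also that, for $z\in F$, the projections of the sets $L_z(Q_z)$ on each axis are at least $1$ apart.

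On the image of a doubled cube, the push-forward of $g$ by $L_z$ is $I+O(a)$. Interpolating to $I$ with cutoff functions, we obtain a metric $g_2$ which equals this push-forward near each $L_z(Q_z)$. It satisfies A2, has eigenvalues in $[1/4,4]$, and does not depend on $\epsilon$.

Each marginal of $\pi$ has an integrable derivative, because $\int|\nabla\pi|\le J(\pi)^{1/2}$. So its suprema over the intervals of length $a$ centred at the cuts are summable. Hence $\mathbb E\omega_1=O(\epsilon)$.

**Part 2: Fine cuts.** Let $\bar\kappa=\sup\kappa$, and put
$$
\ell_z=\epsilon^{1/5}(\kappa_z+a)^{-2/5},\qquad \ell_+=\epsilon^{1/5}a^{-2/5},\qquad \ell_-=\tfrac12\epsilon^{1/5}(\bar\kappa+a)^{-2/5}.
$$
On each axis choose cuts with all gaps in $[\ell_-,\ell_+]$. For $z\in F$, let the gaps equal $\ell_z$ within distance $1/4$ of the projection of $L_z(Q_z)$.

Shift all these cuts by a uniform random $U\in[0,\ell_+]$, and call the layer function $\omega_2$. Each cut contributes at most $C_p\epsilon/\ell_+$ to $\mathbb E_U\omega_2$ at a given point. Counting the cuts that can contribute gives, for small $\epsilon$,
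$$
\mathbb E_U\omega_2\le C_p\epsilon/\ell_-\ \text{ everywhere},\qquad \mathbb E_U\omega_2\le C_p\epsilon/\ell_z\ \text{ on }L_z(Q_z),\ z\in F .
$$
Let $\Phi_2$ come from Lemma 1 with $H=H_{g_2}$, $\beta=2$ and $\Lambda=4$. For this map the constant $C$ depends only on $p$.

**Part 3: Energy.** Let $\Phi=\Phi_2\circ\Phi_1$ and $q=\Phi_\#\pi$. The chain rule and Lemma 1 bound the energy density $\epsilon^2|\nabla\log q|^2+W(M)$ by
$$
C\epsilon^2(1+|\nabla\log\pi|^2)+C\omega_1+C_p\,\omega_2\circ\Phi_1+W(M)\,\mathbf 1_{\text{off both layers}},
$$
where $C$ does not depend on $\epsilon$. The first two terms have expectation $O(\epsilon)$. The coarse layer has probability $O(\epsilon)$, so it contributes $o(\epsilon^{4/5})$ to the third term.

Off both layers, (6) for $g_2$ gives $W\le C_p\kappa(\theta)^2\ell^4+O(\epsilon)$, where $\ell$ is the longest side of the fine box. So, up to $o(\epsilon^{4/5})$ in total, a cube with $z\in F$ contributes at most
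$$
C_p\,\pi(Q_z)\big(\epsilon/\ell_z+\kappa_z^2\ell_z^4\big)\le C_p\,\pi(Q_z)(\kappa_z+a)^{2/5}\epsilon^{4/5}.
$$
The other cubes contribute at most $C_p(\epsilon/\ell_-+\bar\kappa^2\ell_+^4)$ times their prior probability. This factor is $\epsilon^{4/5}$ times a constant independent of $F$. So we can choose $F$ to make their contribution at most $a\epsilon^{4/5}$.

Some value of $U$ does as well as the average. Hence
$$
\limsup_{\epsilon\to0}\epsilon^{-4/5}\inf_\Phi\mathcal E_\epsilon\le C_p\sum_z\pi(Q_z)(\kappa_z+a)^{2/5}+a .
$$
Since $\kappa$ is bounded and uniformly continuous, letting $a\to0$ completes the proof. ∎

## Appendix C. Lower bound

Here $B_r(x)$ is a Euclidean ball and $B_r=B_r(0)$. We write $|\cdot|$ for Lebesgue measure and $\mathcal H^{p-1}$ for Hausdorff measure. The *content* of a set is the infimum of $\sum r_i^{p-1}$ over covers by balls of radii $r_i$. It is at most $C_p\mathcal H^{p-1}$.

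### C.1 Random segments

**Lemma 3.** *Let $X,Y$ be independent and uniform in a ball $B$ of radius $r$. For any Borel set $S$ and Borel function $f\ge0$,*
$$
\Pr([X,Y]\cap S\neq\emptyset)\le C_pr^{1-p}\operatorname{content}(S\cap B),\qquad \mathbb E\int_{[X,Y]}f\le C_pr^{1-p}\int_Bf .
$$
*If an open set $\Omega$ occupies a fraction $\alpha$ of $B$, then*
$$
\alpha(1-\alpha)\le C_pr^{1-p}\,\mathcal H^{p-1}(\partial\Omega\cap B).\tag{7}
$$

*Proof.* Given $X$, the segment meets $B_s(c)$ with probability at most $C_p(s/|X-c|)^{p-1}$. Also $\mathbb E|X-c|^{1-p}\le C_pr^{1-p}$. Summing over a cover gives the first claim. The second holds because $(1-t)X+tY$ has density at most $2^p/|B|$. For (7), a segment from $\Omega$ to its complement meets $\partial\Omega$. ∎

### C.2 Nearly flat pieces of a curved space

For a diffeomorphism $\Psi$, let $\sigma_i$ be the singular values of $g(\Psi)^{1/2}D\Psi$. Define the *strain* $e\ge0$ by $e^2=\sum_i(\sigma_i-1)^2$. It is the distance of this matrix from $SO(p)$. If $\Psi=\Phi^{-1}$, then
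$$
W(M)=\sum_i(\sigma_i^2-2\log\sigma_i-1)\ge e^2 .
$$

**Lemma 4.** *Let $\kappa\ge k>0$ on a compact set $K_0$. There is $\ell_0=\ell_0(g,K_0,k)>0$ such that, for all $\ell\le\ell_0$, all diffeomorphisms $\Psi$ and all open $\Omega\subset\Psi^{-1}(K_0)$,*
$$
|\Omega|\le C_p\Big(\ell\,\mathcal H^{p-1}(\partial\Omega)+\frac1{k^2\ell^4}\int_\Omega e^2\Big).
$$

*Proof.* We show that otherwise some small curved ball would have almost Euclidean distances between most pairs of its points.

**Part 1: Localisation.** It suffices to prove the inequality with $\Omega$ and $\partial\Omega$ intersected with an arbitrary ball $B$ of radius $\ell$, since we can then integrate over its centre. By (7), this holds when $\Omega$ occupies at most half of $B$.

Suppose no constant works for the remaining balls. Then there is a sequence of counterexamples, in which $g,K_0,k$ may vary, with constants tending to infinity. In each, $\ell$ can be taken as small as we please in terms of $g,K_0,k$. We omit the index, and $o(\cdot)$ refers to this sequence.

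Multiply lengths in both source and target by $12/\ell$, and translate so that $B=B_{12}$. Let $d$ be the rescaled Riemannian distance. Set $e=0$ outside $B\cap\Omega$. Using (7) and Cauchy–Schwarz, we have
$$
\mathcal H^{p-1}(\partial\Omega\cap B)=o(1),\qquad |B\setminus\Omega|=o(1),\qquad \int e=o(k\ell^2).
$$

**Part 2: A Lipschitz approximation.** Fix a small $c_1=c_1(p)$, and define two subsets of $B_4$.

- $S_1$ contains the $x$ with $\mathcal H^{p-1}(\partial\Omega\cap B_r(x))>c_1r^{p-1}$ for some $r\le8$.
- $S_2$ contains the $x$ with $\int_{B_r(x)}e>c_1r^p$ for some $r\le8$.

By Vitali's covering lemma, $S_1$ has content $o(1)$ and $|S_2|=o(k\ell^2)$.

Let $x\in B_4\setminus(S_1\cup S_2)$. The fraction of $B_r(x)$ in $\Omega$ is continuous in $r$ and tends to $1$ at $r=8$. By (7) it cannot pass through $1/2$, so it is at least $1-C_pc_1$ for all $r\le8$. By Lebesgue's density theorem, almost every such $x$ lies in $\Omega$. Add the exceptional null set to $S_2$, and put $G=B_4\setminus(S_1\cup S_2)\subset\Omega$.

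Fix $x\in G$ and $r\le8$. By Lemma 3, with probability at least $1-C_pc_1$ a random segment $[X,Y]$ in $B_r(x)$ lies in $\Omega$ and has $\int_{[X,Y]}e\le r$. In that case $d(\Psi X,\Psi Y)\le3r$. So, for small $c_1$, Fubini's theorem gives a point $o(x,r)$ such that $\Psi$ maps all but a fraction less than $2^{-p-1}$ of $B_r(x)$ to within $3r$ of $o(x,r)$.

Comparing overlapping balls gives $d(o(x,r),o(x,r/2))\le5r$. It also gives $d(o(x,r),o(x',r))\le6r$ when $x'\in G$ and $|x-x'|=r$. By continuity of $\Psi$, the point $o(x,r)$ tends to $\Psi(x)$ as $r\to0$. Summing over dyadic radii, $\Psi$ is $26$-Lipschitz on $G$.

Choose $\theta_0\in\Psi(G)\subset K_0$, and use positively oriented normal coordinates at $\theta_0$ in the rescaled target. Let $\delta=\kappa(\theta_0)(\ell/12)^2$, so that $\delta\ge k\ell^2/144$. Let $R$ be the curvature tensor at $\theta_0$, scaled to have norm one. Write $R(a,b)$ for its sectional curvature on the plane of $a,b$, multiplied by $|a\wedge b|^2$.

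Since $\ell$ is as small as we please, we may assume that $\delta\to0$ and that the standard expansions
$$
\hat g_a(\xi,\xi)=|\xi|^2-\tfrac\delta3R(a,\xi)+o(\delta)|\xi|^2,\qquad d(a,b)^2=|a-b|^2-\tfrac\delta3R(a,b)+o(\delta)\tag{8}
$$
hold uniformly on bounded sets, where $\hat g$ is the metric in these coordinates. Because $R(a+t(b-a),b-a)=R(a,b)$, the squared Riemannian length of the coordinate segment $[a,b]$ is also $d(a,b)^2+o(\delta)$.

By Kirszbraun's theorem, $\Psi|_G$ in these coordinates extends to a $27$-Lipschitz map $u:\mathbb R^p\to\mathbb R^p$. We have $Du=D\Psi$ almost everywhere on $G$.

**Part 3: The map $u$ rarely lengthens segments.** Call a set *negligible* if it is the union of a set of content $o(1)$ and a set of measure $o(\delta)$. Uniformly Lipschitz maps preserve this property. By Lemma 3, a random segment in a fixed ball meets a negligible set in length $o_P(\delta)$.

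The set $B_4\setminus G$ is negligible, and $\int e=o(\delta)$. On $G$, the map $u$ stretches lengths by a factor of at most $1+e$. So, for $X,Y$ independent and uniform in $B_2$,
$$
d(uX,uY)\le|X-Y|+o_P(\delta).\tag{9}
$$

**Part 4: An approximate inverse.** Theorem 3.1 of Friesecke et al. (2002) states that every $u\in W^{1,2}$ on a ball admits a rotation $Q$ with
$$
\|Du-Q\|_{L^2}\le C_p\|\operatorname{dist}(Du,SO(p))\|_{L^2}.
$$
With Poincaré's inequality, this gives a constant $c_2=c_2(p)>0$ with the following property. If $u$ is $27$-Lipschitz on a ball of radius $r$, and $\operatorname{dist}(Du,SO(p))$ has mean at most $c_2$ there, then $u$ is uniformly within $r/16$ of a rigid motion.

In our case, almost everywhere on $B_4$,
$$
\operatorname{dist}(Du,SO(p))\le C_p(\delta+e+\mathbf 1_{S_1}+\mathbf 1_{S_2}).\tag{10}
$$
So $u$ is eventually within $1/4$ of a rigid motion on $B_4$. Pass to a subsequence along which the image of $0$ under this motion converges, and let $A$ be the unit ball about the limit. Brouwer's fixed point theorem gives $A\subset u(B_2)$.

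Let $G'$ be the set of $x\in G\cap B_2$ for which the left side of (10) has mean at most $c_2$ on $B_r(x)$ for all $r\le1$. We claim that $B_2\setminus G'$ is negligible. The terms $e+\mathbf 1_{S_2}$ in (10) exclude a set of measure $o(\delta)$, by the weak type maximal inequality.

For the term $\mathbf 1_{S_1}$, cover $S_1$ by balls $B_{r_i}(x_i)$ with $\sum r_i^{p-1}=o(1)$. Let $\nu$ be the measure with mass $r_i^{p-1}$ at $x_i$. Fix a small $c_3\le2^{1-p}$. By Vitali's lemma, outside a set of content $o(1)$ we have $\nu(B_r(x))\le c_3r^{p-1}$ for all $r$. At such a point $x$, any covering ball that meets $B_r(x)$ has $r_i^{p-1}\le c_3(r+r_i)^{p-1}$, and so $r_i\le r$. Therefore
$$
|S_1\cap B_r(x)|\le C_p\,r\,\nu(B_{2r}(x))\le C_pc_3r^p .
$$
This proves the claim.

For $x,x'\in G'$ we now have $|ux-ux'|\ge|x-x'|/2$. This follows from closeness to a rigid motion on $B_{|x-x'|}(x)$ when $|x-x'|\le1$, and on $B_4$ otherwise. So the inverse of $u|_{G'}$ extends to a $2$-Lipschitz map $w$ on $\mathbb R^p$. The set $A\setminus u(G')$ is negligible, since it lies in $u(B_2\setminus G')$.

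Both $u$ and $w$ preserve null sets, so $Dw=(Du\circ w)^{-1}$ almost everywhere on $u(G')$. There, $|Dw\,\xi|\le2|\xi|$ forces every $\sigma_i\ge1/3$. Hence
$$
|Dw\,\xi|\le(1+3\,e\circ w)\,\hat g(\xi,\xi)^{1/2}.
$$
Also $\int_{u(G')}e\circ w\le C_p\int e=o(\delta)$.

Now let $X,Y$ be independent and uniform in $A$. Integrating along $[X,Y]$ as in Part 3 gives $|wX-wY|^2\le d(X,Y)^2+o_P(\delta)$.

For the reverse inequality, both points lie in $u(G')$ with probability tending to one. On that event $(wX,wY)$ has a uniformly bounded density on $B_2\times B_2$, because $u$ is Lipschitz. So (9) applies to this pair. Combining the two inequalities with (8),
$$
|wX-wY|^2=|X-Y|^2-\tfrac\delta3R(X,Y)+o_P(\delta).\tag{11}
$$

**Part 5: Contradiction.** For an array $(s_{ij})_{0\le i,j\le p+1}$, let
$$
\mathcal G(s)=\det\big[\tfrac12(s_{0i}+s_{0j}-s_{ij})\big]_{1\le i,j\le p+1}.
$$
This Gram determinant vanishes whenever the $s_{ij}$ are the squared distances between $p+2$ points of $\mathbb R^p$. Let $P_R(a_0,\dots,a_{p+1})$ be its derivative at $s_{ij}=|a_i-a_j|^2$ in the direction $-\frac13R(a_i,a_j)$. It is polynomial in the points and linear in $R$.

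Take $X_0,\dots,X_{p+1}$ independent and uniform in $A$. The determinant vanishes both for these points and for their images under $w$. So (11) gives $P_R(X_0,\dots,X_{p+1})\to0$ in probability. Along a subsequence, $R$ converges to a curvature tensor $R_*$ of norm one. Then $P_{R_*}$ vanishes on $A^{p+2}$, and hence identically.

Now take $a_0=0$, any orthonormal basis $a_1,\dots,a_p$, and $a_{p+1}=a_1+a_2$. The Gram matrix has adjugate $\lambda\lambda^T$, where $\lambda=(1,1,0,\dots,0,-1)^T$. Its $(i,j)$ entry is perturbed by $\frac16R_*(a_i,a_j)$. Therefore
$$
0=P_{R_*}=\tfrac16\sum_{i,j}\lambda_i\lambda_jR_*(a_i,a_j)=-\tfrac13R_*(a_1,a_2).
$$
All sectional curvatures of $R_*$ vanish, so $R_*=0$. This is a contradiction. ∎

### C.3 From energy to cuts

Write $\operatorname{vol}$ for Riemannian volume, and $\varrho=\pi/\sqrt{\det g}$ for the density of the prior with respect to it.

**Lemma 5.** *Let $K_0,k$ be as in Lemma 4. Let $K\subset K_0$ be a cube of side $r$, where $\epsilon\le r\le1$, on which $|\nabla\log\varrho|\le A/r$. There is $\ell_1=\ell_1(g,K_0,k,A)>0$ such that, for all $\ell\le\ell_1r$ and all $\Phi$, the part of $\mathcal E_\epsilon(\Phi;\pi)$ coming from $K$ is at least*
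$$
c_p\,\big(\min_K\varrho\big)\operatorname{vol}(K)\,\min(\epsilon/\ell,\ k^2\ell^4).
$$

*Proof.* We work in the variable $\phi=\Phi(\theta)$. Put $\Psi=\Phi^{-1}$, $q=\Phi_\#\pi$ and $\rho=\sqrt{\det M}$. Then $\rho\,d\phi$ is Riemannian volume, and $q=\varrho(\Psi)\rho$. It suffices to bound
$$
\mathcal F=\int_{\Phi(K)}\big(\epsilon^2|\nabla\log q|^2+W\big)\rho\,d\phi
$$
from below. We may assume that $\mathcal F$ is at most a small dimensional constant times $\operatorname{vol}(K)$, since $k^2\ell^4\le1$ for small $\ell_1$. Below, $C$ may depend on $g,K_0,A$.

Since $|D\Psi|^2\le C(1+W)$, we have $\int_{\Phi(K)}|D\Psi|^2\rho\le C\operatorname{vol}(K)$. Hence
$$
\epsilon^2\int_{\Phi(K)}|\nabla\log\rho|^2\rho\le2\mathcal F+C\epsilon^2r^{-2}\operatorname{vol}(K).
$$
By the arithmetic–geometric mean inequality, $W\ge p(\rho^{2/p}-1-\log\rho^{2/p})$. So $W\ge c_p$ unless $1/2<\rho<2$.

Take two smooth cutoff functions with values in $[0,1]$. The first, $\zeta$, is supported in the interior of $K$, equals $1$ on at least half of its volume, and has $|\nabla\zeta|\le C/r$. The second, $\chi$, is a fixed function equal to $0$ below $1/4$ and to $1$ above $1/2$. Let $v=\zeta(\Psi)\chi(\rho)$.

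Where $\chi'(\rho)\ne0$ we have $W\ge c_p$, and so
$$
|\nabla\chi(\rho)|\le C_p\,\rho\,|\nabla\log\rho|\sqrt W\le C_p\epsilon^{-1}\big(\epsilon^2|\nabla\log\rho|^2+W\big)\rho .
$$
Also $\chi(\rho)|\nabla(\zeta\circ\Psi)|\le Cr^{-1}|D\Psi|\rho$. Using $\epsilon\le r$, we get
$$
\int|\nabla v|\le C_p\mathcal F/\epsilon+C\operatorname{vol}(K)/r .
$$
By the coarea formula, there is $t\in(0,1)$ such that $\Omega=\{v>t\}$ has $\mathcal H^{p-1}(\partial\Omega)$ bounded by the same quantity.

On $\Omega$ we have $\rho\ge1/4$, so $\int_\Omega e^2\le4\mathcal F$. Moreover $\Omega$ contains $\{\zeta(\Psi)=1,\ 1/2<\rho<2\}$. Thus
$$
|\Omega|\ge\tfrac12\big(\tfrac12\operatorname{vol}(K)-C_p\mathcal F\big)\ge\tfrac18\operatorname{vol}(K).
$$
Lemma 4 now gives
$$
\operatorname{vol}(K)\le C_p\Big(\frac\ell\epsilon+\frac1{k^2\ell^4}\Big)\mathcal F+C\,\frac\ell r\operatorname{vol}(K).
$$
For small $\ell_1$ the last term is absorbed by the left side. ∎

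## Appendix D. Proofs of the results

### D.1 Proof of Result 1

**Part 1: Exact value.** By (2), every strategy has $\mathbb Eh(\Phi_\#\pi_n)=h(\pi)-\mathrm{SIG}_n$. So (1) and Jensen's inequality give
$$
\tfrac p2\log(V_{n,n}/p)\ge\mathrm{SIG}_n+h_0-h(\pi).
$$
In particular $\mathrm{SIG}_n$ is finite, by (3).

For equality, let $\Phi$ be the Brenier–McCann map from $\pi_n$ to the spherical Gaussian of entropy $h(\pi)-\mathrm{SIG}_n$. Between smooth positive densities on $\mathbb R^p$ this map is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019, Corollary 5). It is measurable in the data, by uniqueness and stability of optimal transport. It satisfies (2) by the change of variables formula, and it attains the bound.

**Part 2: Expansion.** Let $\hat g=g(\hat\theta_n)$. By A2 and A3, $\|\hat g-g\|_{L^4}=O(n^{-1/2})$. Also $\mathbb E[Z_n^Tg^{-1}Z_n]=p$ and $\nabla\log\pi_n=\sqrt nZ_n+\nabla\log\pi$. By Hölder's inequality, up to errors $O(n^{-1/2})$,
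$$
\mathbb E\log\det\hat g=\mathcal D,\qquad n\,\mathbb E\big|\hat g^{1/2}(\hat\theta_n-\theta)\big|^2=p,\qquad n^{-1}\mathbb E\big|\hat g^{-1/2}\nabla\log\pi_n\big|^2=p .
$$
Consider the linear strategy $\Phi(\theta)=\lambda\hat g^{1/2}\theta$, with the constant $\lambda$ fixed by (2). It pays $np\,e^{\mathcal D/p}(1+O(n^{-1/2}))$. This bounds $\Gamma_{n,n}$ above.

Conversely, $h(\pi_n)$ is at most its cross-entropy with $N(\hat\theta_n,(n\hat g)^{-1})$. So
$$
\mathbb Eh(\pi_n)\le h_0-\tfrac p2\log n-\tfrac12\mathcal D+O(n^{-1/2}).
$$
With Part 1, this bounds $\Gamma_{n,n}$ below. ∎

### D.2 Proof of Result 2

Suppose $\mathcal C>0$. Choose finitely many disjoint closed cubes $K_i\subset\{\kappa>0\}$, of side at most $1$, on each of which $\kappa$ and $\varrho$ vary by at most a factor of two. With $k_i=\min_{K_i}\kappa$, we can arrange that
$$
\sum_ik_i^{2/5}\pi(K_i)\ge\mathcal C/2 .
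$$
Apply Lemma 5 in $K_i$ with $\ell=\epsilon^{1/5}k_i^{-2/5}$, which makes both terms in the minimum equal to $\epsilon^{4/5}k_i^{2/5}$. Summing, for all small $\epsilon$,
$$
\inf_\Phi\mathcal E_\epsilon(\Phi;\pi)\ge c_p\,\mathcal C\,\epsilon^{4/5}.\tag{12}
$$
This is trivial if $\mathcal C=0$.

Together with Lemma 2 and (4), at $\epsilon=n^{-1/2}$, this proves the bounds for $\Gamma_{n,0}$. Those for $\Delta_{n,0}$ follow, since $\Gamma_{n,n}=O(n^{-1/2})=o(n^{-2/5})$.

If $\kappa\equiv0$, then $(\mathbb R^p,g)$ is complete, simply connected and flat. So it has an isometry $\Phi$ onto Euclidean space. For this map $M=I$, and $J(\Phi_\#\pi)$ is finite by A1 and A2. Hence $\Gamma_{n,0}=O(1/n)$. ∎

### D.3 Proof of Result 3

Rescale $\Phi_n$ by the optimal $\lambda$ of Appendix A. These factors converge to $e^{\mathcal D/(2p)}$, so they do not affect the claim. Write $J_n$ for the Fisher information of the transformed prior, and put $\epsilon=n^{-1/2}$.

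By Result 2 and the hypothesis, $\epsilon^2J_n+\mathbb EW\le A\epsilon^{4/5}$ for some constant $A$. So $J_n\le An^{3/5}$.

Now apply (12) with $t\epsilon$ in place of $\epsilon$, where $c_p\,\mathcal C\,t^{4/5}=2A$. This gives $t^2\epsilon^2J_n+A\epsilon^{4/5}\ge2A\epsilon^{4/5}$, and so $J_n\ge At^{-2}n^{3/5}$. ∎

### D.4 Proof of Result 4

**Part 1: Assumptions.** A2 holds because $g=D\mu^TD\mu$. Write $\bar y_n=\mu(\theta)+n^{-1/2}\xi$ with $\xi$ standard normal, so that $Z_n=D\mu^T\xi$. A least squares estimator has $|\mu(\hat\theta_n)-\mu(\theta)|\le2n^{-1/2}|\xi|$, and hence $|\hat\theta_n-\theta|\le Cn^{-1/2}|\xi|$. Expanding the normal equations gives
$$
\sqrt n\,g\,(\hat\theta_n-\theta)=Z_n+O(n^{-1/2}|\xi|^2),
$$
which proves A3.

For $m=o(n^{1/4})$, both $m/n$ and $n^{-1/2}$ are of smaller order than $\min(n^{-2/5},m^{-2})$. By (4) and Result 1, it therefore suffices to estimate $\inf\mathbb E\,\mathcal E_\epsilon(\Phi;\pi_m)$, with $\epsilon=(n-m)^{-1/2}$.

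**Part 2: Upper bound.** The critic can ignore the pilot, so $\Delta_{n,m}\le\Delta_{n,0}=O(n^{-2/5})$.

Alternatively, let $z=\hat\theta_m$, $\xi=\theta-z$ and $B=g(z)^{1/2}$. Take a smooth cutoff $\chi$ equal to $1$ on $B_1$ and supported in $B_2$, and put
$$
\Phi(\theta)=B\xi+\chi(\xi/r_0)\big(H_g(z,\xi)-B\xi\big).
$$
For a small fixed $r_0$ we have $|D\Phi-B|\le Cr_0$. So $\Phi$ is a diffeomorphism, and $D\Phi$, its inverse and its derivative are bounded uniformly in $z$.

By (6) and the boundedness of $W$, we have $W\le C|\xi|^4$ everywhere. Also $J(\Phi_\#\pi_m)\le C(1+J(\pi_m))$ and $\mathbb EJ(\pi_m)=O(m)$. The expected energy is thus $O(m^{-2}+m/n)$.

**Part 3: Lower bound.** Choose a closed ball $K_0$ on which $\kappa\ge k>0$. Let $\theta_*$ be the true parameter. Consider the event that $\theta_*$ lies in the concentric ball of half the radius and $|\bar y_m-\mu(\theta_*)|\le m^{-1/2}$. Its probability is positive and independent of $m$.

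On this event, let $K\subset K_0$ be the cube centred at $\theta_*$ with side $r=r_1m^{-1/2}$, for a small fixed $r_1$. The posterior $\pi_m$ is proportional to
$$
\pi(\theta)\exp\big(-m|\bar y_m-\mu(\theta)|^2/2\big).
$$
The integral of this function is at most $Cm^{-p/2}$, because $\pi$ is bounded and $|\bar y_m-\mu(\theta)|\ge c|\theta-\theta_*|-m^{-1/2}$. So on $K$ we have $\pi_m\ge cm^{p/2}$ and $|\nabla\log\pi_m|\le C/r$.

Apply Lemma 5 with prior $\pi_m$ and $\ell=\min(\epsilon^{1/5},\ell_1r)$. Since $\epsilon/\ell\ge\ell^4$, on this event every $\Phi$ satisfies
$$
\mathcal E_\epsilon(\Phi;\pi_m)\ge c\,\ell^4\ge c'\min(n^{-2/5},m^{-2}).
$$
The energy is nonnegative off the event, so taking expectations completes the proof. ∎
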